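# Optimal Allocations of Risk Vectors under Linear Constraints for Law-Invariant Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimise a proper, lower semi-continuous, law-invariant convex function of a random vector $Y$ on an atomless space, subject to $AY=X$ for a deterministic matrix $A$. On $L^1$ the minimum is attained for every $X$, and its value is lower semi-continuous, provided a recession condition holds for deterministic vectors. No weaker condition on deterministic vectors suffices. In particular, the existence theorem of Filipović and Svindland for law- and cash-invariant convex functions extends to risk vectors of any dimension on $L^1$. This extension fails on $L^p$ for every $p>1$, already in dimension two. If the objective also respects the concave order in each coordinate, then the minimum is attained on every $L^p$ by a Lipschitz function of $X$, and we determine the best Lipschitz constant.

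**Key words:** exact convolutions, law-invariance, multivariate risk measures, risk sharing on networks.

## 1 Introduction

When $n$ agents with risk measures $\rho_1,\dots,\rho_n$ share an aggregate endowment $X$, they solve

$$\inf\{\rho_1(Y_1)+\dots+\rho_n(Y_n)\mid Y_1+\dots+Y_n=X\}.\tag{1.1}$$

Extending Jouini et al. [9], Filipović and Svindland [6, theorem 2.5] settled this problem for real-valued $X\in L^p$, $p\in[1,\infty]$. If the $\rho_i$ are lower semi-continuous (l.s.c.), law-invariant, convex and cash-invariant, then the value of (1.1) has the same properties, and it is attained by increasing 1-Lipschitz functions of $X$.

In this paper we study the problem

$$\inf\{F(Y)\mid AY=X\},\tag{1.2}$$

where $X$ and $Y$ are random vectors, $A$ is a matrix, and $F$ is proper, l.s.c. and depends only on the joint law of $Y$. It covers agents holding several currencies or lines of business, agents who care about each other's positions, costly transfers along a network, and capital charges on subgroups.

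Our first result says that, for convex $F$, problem (1.2) is solvable on $L^1$ as soon as the restriction of $F$ to *constants* satisfies the classical recession condition of Rockafellar [19, theorem 9.2]. In (1.1) this condition follows from cash-invariance. Hence the existence theorem of [6] holds on $L^1$ for risk vectors, with no additional assumption.

Our second result concerns objectives which respect the concave order in each coordinate. Under the same assumptions, (1.2) is then solvable on every $L^p$, by a Lipschitz contract whose increments lie in an explicit polytope. Convexity may be dropped if $F$ is unaffected by adding constants from $\ker A$. For $A=(1,\dots,1)$ these contracts are precisely the comonotone ones, and we recover theorem 2.5 of [6] in full.

Our third result shows that these statements are sharp. The condition on constants cannot be weakened. Moreover, for additive objectives and non-degenerate $A$, existence holds in general if and only if $p=1$ or all positions are one-dimensional.

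Theorem 2.5 of [6] has been extended to rearrangement invariant spaces [5, 7], beyond cash-invariance [15, 18], to non-convex risk measures [17], and to heterogeneous beliefs [14]. Blier-Wong and Lauzier [3] treat constraints which are stable under concave order improvements of the individual shares. These works share a scalar risk and rely on the comonotone improvement theorem [6, 13, 16].

For risk vectors the closest works are the following. Kiesel and Rüschendorf [10, 11] study optimal allocations by duality, under additional intersection conditions. Carlier, Dana and Galichon [4] prove a multivariate improvement theorem for bounded allocations. They also show that multivariate comonotone allocations are not compact, even up to constants, so the scalar existence proof does not carry over. We know of no earlier existence theorem for risk vectors under the assumptions of [6] alone.

Accordingly, our proof on $L^1$ makes no use of comonotonicity. We show that a minimising sequence can be chosen bounded in $L^1$. Such a sequence may lose mass in the limit, but law-invariance allows us to return the lost mass as cash without increasing the risk. Further sources are credited where they are used.

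Section 2 states the results, and section 3 reduces them to a compactness property. Sections 4 and 5 provide the tools for that property, and section 6 completes the proofs. Section 7 gives examples. Two standard lemmas are proved in sections A and B.

## 2 Statement of Main Results

We fix an atomless probability space $(\Omega,\mathcal F,\mathbb P)$ and write $L^p_N=L^p(\Omega,\mathcal F,\mathbb P;\mathbb R^N)$ and $L^p=L^p_1$, for $p\in[1,\infty]$. We identify $\mathbb R^N$ with the constants in $L^p_N$ and denote the Euclidean norm by $|\cdot|$. Lower semi-continuity refers to the norm topology.

A function is *proper* if it takes values in $(-\infty,\infty]$ and is not identically $\infty$. It is *law-invariant* if it depends only on the joint law of its argument. A function $\rho$ on $L^p_d$ is *cash-invariant* if $\rho(0)<\infty$ and $\rho(Y+y)=\rho(Y)-(y_1+\dots+y_d)$ for all $y\in\mathbb R^d$.

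Throughout, $A$ is a real $m\times N$ matrix of rank $m\ge1$.

**Definition 2.1.** An *allocation* of $X\in L^p_m$ is a vector $Y\in L^p_N$ with $AY=X$. For $F:L^p_N\to(-\infty,\infty]$ we put
$$AF(X)=\inf\{F(Y)\mid Y\in L^p_N,\ AY=X\}.$$
An allocation attaining the infimum is *optimal*. We call $AF$ *exact* if every $X\in L^p_m$ has an optimal allocation.

**Definition 2.2.** A function $\varphi:\mathbb R^N\to(-\infty,\infty]$ satisfies the *cash condition* if, for every $v\in\ker A$,
$$\varphi(\cdot+v)\le\varphi\quad\Longrightarrow\quad\varphi(\cdot+v)=\varphi.\tag{2.3}$$
A function on $L^p_N$ satisfies the cash condition if its restriction to $\mathbb R^N$ does.

Thus a redistribution of cash which never does harm at deterministic positions must be neutral at those positions.

**Theorem 2.3.** *Let $F$ be a proper l.s.c. law-invariant convex function on $L^1_N$ satisfying the cash condition. Then $AF$ is proper, l.s.c., law-invariant and convex on $L^1_m$. Every $X\in L^1_m$ has an optimal allocation of the form $f(X)$, with $f$ Borel measurable.*

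**Corollary 2.4.** *Let $d\ge1$, and let $\rho_1,\dots,\rho_n:L^1_d\to(-\infty,\infty]$ be l.s.c., law-invariant, convex and cash-invariant. Then their convolution $\square_{i=1}^n\rho_i$, given by (1.1), has the same properties and is exact.*

*Proof.* Take $F(Y_1,\dots,Y_n)=\sum_i\rho_i(Y_i)$ and $A=(\mathrm{Id},\dots,\mathrm{Id})$. Then $F(\cdot+v)=F$ for all $v\in\ker A$, so theorem 2.3 applies. The convolution is finite at $0$, and it inherits cash-invariance from $\rho_1$. $\square$

For $U,V\in L^1$ write $U\succeq_cV$ if $E[u(U)]\ge E[u(V)]$ for all concave $u:\mathbb R\to\mathbb R$. By [6, (4.4)], this is equivalent to
$$E[U]=E[V]\quad\text{and}\quad E[(U-c)^+]\le E[(V-c)^+]\quad\text{for all }c\in\mathbb R.\tag{2.4}$$
We call $F$ *coordinatewise risk averse* if $F(Y')\le F(Y)$ whenever $Y'_j\succeq_cY_j$ for $j=1,\dots,N$. Such a function is law-invariant. Every proper l.s.c. law-invariant convex function $\rho$ on $L^p$ satisfies $\rho(U)\le\rho(V)$ for $U\succeq_cV$, see [6, (B.13)]. Hence sums $\sum_j\rho_j(Y_j)$ of such functions are coordinatewise risk averse.

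A *basis* is a set $B\subset\{1,\dots,N\}$ indexing $m$ linearly independent columns of $A$. We denote by $S_Bx$ the unique solution of $Ay=x$ which vanishes outside $B$.

**Definition 2.5.** A *contract* is a map $f:\mathbb R^m\to\mathbb R^N$ such that, for all $x,x'\in\mathbb R^m$,
$$Af(x)=x\quad\text{and}\quad f(x)-f(x')\in\operatorname{conv}\{S_B(x-x')\mid B\text{ is a basis}\}.\tag{2.5}$$

Every contract is Lipschitz continuous with constant $\kappa=\max_B\|S_B\|$.

**Theorem 2.6.** *Let $p\in[1,\infty]$, and let $F$ be proper, l.s.c. and coordinatewise risk averse on $L^p_N$. Suppose that one of the following holds:*

*(a) $F(\cdot+v)=F$ for all $v\in\ker A$;*

*(b) $F$ is convex and satisfies the cash condition.*

*Then $AF$ is proper, l.s.c. and law-invariant, and it is convex if $F$ is. For every $X\in L^p_m$ there is a contract $f$ such that $f(X)$ is an optimal allocation.*

**Remark 2.7.** For $A=(1,\dots,1)$, condition (2.5) says that the $f_j$ are increasing and sum to the identity. So theorem 2.6 contains theorem 2.5 of [6].

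For general $A$, fix a basis $B$ and let $F(Y)=\sum_{j\notin B}E|Y_j-E[Y_j]|$. The optimal allocations of $X$ are then $S_BX+v$ with $v\in\ker A$. Taking $X$ with two values $x,x'$, we see that no smaller convex set would do in (2.5). In particular, $\kappa$ is the best Lipschitz constant valid for all $F$. ∥

For the last result, split $A=(A_1,\dots,A_n)$ into blocks with $d_1,\dots,d_n$ columns. We call the splitting *non-degenerate* if, for each $i$, we have $A_i\ne0$ and some vector in $\ker A$ has a non-zero $i$-th block. This means that every position enters the constraint and none is determined by $X$ alone. It holds in (1.1) whenever $n\ge2$.

**Theorem 2.8.** *Let $p\in[1,\infty]$.*

*(i) Let $\varphi$ be a proper l.s.c. convex function on $\mathbb R^N$ which violates the cash condition. Then $\varphi$ has a l.s.c., convex, coordinatewise risk averse extension $F:L^p_N\to(-\infty,\infty]$ such that $AF$ is not exact.*

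*(ii) For a non-degenerate splitting of $A$, the following are equivalent:*

- *$AF$ is exact whenever $F(Y)=\sum_{i=1}^n\rho_i(Y_i)$ satisfies the cash condition and each $\rho_i$ is proper, l.s.c., law-invariant and convex on $L^p_{d_i}$;*
- *$p=1$ or $d_1=\dots=d_n=1$.*

Example 7.1 shows that the failure for $p>1$ occurs even in (1.1), for two finite, continuous, monotone risk measures and bounded $X$.

## 3 Preliminaries and Problem Reduction

Under the assumptions of theorem 2.3 or 2.6 we have
$$F(E[Y\mid\xi])\le F(Y)\quad\text{for every random vector }\xi.\tag{3.6}$$
This is lemma A.1 in the first case and Jensen's inequality in the second. In particular, $F(E[Y])\le F(Y)$. We also need a standard fact about recession directions.

**Lemma 3.1.** *Let $F$ be proper, l.s.c. and convex on $L^p_N$. Suppose that $\sup_kF(Y^k)<\infty$, that $t_k\to\infty$, and that $Y^k/t_k\to V$ in $L^p_N$. Then $F(\cdot+tV)\le F$ for all $t>0$.*

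*Proof.* If $F(Y)<\infty$, then lower semi-continuity and convexity give
$$F(Y+tV)\le\liminf_kF\big((1-t/t_k)Y+(t/t_k)Y^k\big)\le F(Y).\qquad\square$$

**Lemma 3.2.** *Let $F$ be as in theorem 2.3 or 2.6. Suppose that $\sup_kF(Y^k)<\infty$ and that $(E[AY^k])$ is bounded. Then there are $v_k\in\ker A$ such that $F(Y^k-v_k)=F(Y^k)$ and $(E[Y^k]-v_k)$ is bounded.*

*Proof.* Consider the subspace
$$M=\{v\in\ker A\mid F(\cdot+tv)=F\text{ for all }t\in\mathbb R\}.$$
Let $v_k$ be the orthogonal projection of $E[Y^k]$ onto $M$, and put $y_k=E[Y^k]-v_k$. By (3.6), $F(y_k)\le F(Y^k-v_k)=F(Y^k)$.

Suppose that $|y_k|\to\infty$ along a subsequence. Since $(Ay_k)$ is bounded, we may assume that $y_k/|y_k|$ converges to a unit vector $v\in\ker A\cap M^\perp$. In case (a) of theorem 2.6 this is impossible, because $M=\ker A$.

In the other cases, lemma 3.1 yields $F(\cdot+tv)\le F$ for $t>0$. The cash condition then gives $F(y_1-kv)=F(y_1)<\infty$ for all $k\in\mathbb N$. By lemma 3.1 again, $F(\cdot-tv)\le F$ for $t>0$. The two inequalities together imply $v\in M$, a contradiction. $\square$

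**Lemma 3.3.** *Let $F$ be as in theorem 2.3 (with $p=1$) or 2.6. Let $\mathbb G$ be a set of Borel maps $\mathbb R^m\to\mathbb R^N$ containing the maps $S_B$, and assume:*

*(P) If $AY^k\to X$ in $L^p_m$, where $Y^k\in L^p_N$, $\sup_kF(Y^k)<\infty$ and $(E[Y^k])$ is bounded, then $X$ has an allocation $f(X)$ with $f\in\mathbb G$ and $F(f(X))\le\limsup_kF(Y^k)$.*

*Then $AF$ is proper, l.s.c. and law-invariant, and it is convex if $F$ is. Every $X$ has an optimal allocation $f(X)$ with $f\in\mathbb G$.*

*Proof.* By lemma 3.2, (P) remains true without the bound on $E[Y^k]$. If $AF(X)=\infty$, then $S_BX$ is optimal. Otherwise, applying (P) to a minimising sequence gives an optimal allocation $f(X)$. In particular $AF>-\infty$, so $AF$ is proper.

If $X^k\to X$ and $AF(X^k)\le c$, then (P), applied to optimal allocations of the $X^k$, gives $AF(X)\le c$. Hence $AF$ is l.s.c.

If $X'$ has the law of $X$ and $f(X)$ is optimal, then $f(X')$ is an allocation of $X'$ with the law of $f(X)$. Thus $AF(X')\le AF(X)$, and equality follows by symmetry. Finally, convexity passes from $F$ to $AF$ because the constraint is linear. $\square$

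## 4 Minimising Sequences in $L^1$

In this section $F$ is proper, l.s.c., law-invariant and convex on $L^1_N$.

Call a random variable $\varepsilon$ a *sign* if $\mathbb P(\varepsilon=1)=\mathbb P(\varepsilon=-1)=1/2$. Let $G\in L^1$ have median $\mu$. Splitting the event $\{G=\mu\}$ if necessary, we find a sign $\varepsilon$ with $\varepsilon(G-\mu)=|G-\mu|$. It satisfies
$$E[\varepsilon G]=E|G-\mu|\ge\tfrac12E|G-E[G]|.\tag{4.7}$$
In particular, a bounded $G$ which annihilates all signs is constant. By the Hahn–Banach theorem, the signs therefore span a dense subspace of $\mathcal Z=\{Z\in L^1\mid E[Z]=0\}$.

The next proof is a directional form of the "collapse to the mean" [1]. A link between that phenomenon and the existence of optimal allocations appears, for scalar risks, in [14].

**Proposition 4.1.** *Suppose that $F(Y^k)$, $\|AY^k\|_1$ and $|E[Y^k]|$ are bounded above. Then there is a bounded sequence $(\tilde Y^k)$ in $L^1_N$ with $A\tilde Y^k=AY^k$ and $F(\tilde Y^k)=F(Y^k)$.*

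*Proof.* Consider the subspace
$$K=\{v\in\ker A\mid F(\cdot+Zv)=F\text{ for all }Z\in\mathcal Z\},$$
and let $\Pi$ be the orthogonal projection onto $K$. Put $y_k=E[Y^k]$ and $\tilde Y^k=Y^k-\Pi(Y^k-y_k)$. Expanding $\Pi(Y^k-y_k)$ in a basis of $K$ shows that $A\tilde Y^k=AY^k$ and $F(\tilde Y^k)=F(Y^k)$. The vector $W^k=\tilde Y^k-y_k$ is centred and takes values in $K^\perp$.

Suppose that $\|W^k_j\|_1\to\infty$ along a subsequence, for some coordinate $j$. Choose signs $\varepsilon_k$ as in (4.7) for $G=W^k_j$, and set
$$v_k=E[\varepsilon_k\tilde Y^k]=E[\varepsilon_kW^k]\in K^\perp.$$
Then $|v_k|\to\infty$, while $|Av_k|\le\|AY^k\|_1$ stays bounded. We may thus assume that $v_k/|v_k|$ converges to a unit vector $v\in\ker A\cap K^\perp$.

Now $E[\tilde Y^k\mid\varepsilon_k]=y_k+\varepsilon_kv_k$. By lemma A.1 and law-invariance,
$$F(y_k+\varepsilon v_k)\le F(Y^k)\quad\text{for every sign }\varepsilon.$$
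Lemma 3.1, with $t_k=|v_k|$, gives $F(\cdot+t\varepsilon v)\le F$ for all $t>0$. Since $-\varepsilon$ is also a sign, this holds for all real $t$.

By iteration, $F(\cdot+Zv)\le F$ for all $Z$ in the span of the signs. By lower semi-continuity, this extends to all $Z\in\mathcal Z$. Replacing $Z$ by $-Z$ yields equality. Hence $v\in K$, a contradiction. $\square$

Bounded sequences need not be uniformly integrable. The following Fatou-type inequality repairs the resulting loss of mass.

**Proposition 4.2.** *Let $Y^k,Y\in L^1_N$. If $Y^k\to Y$ a.s. and $E[Y^k]\to y\in\mathbb R^N$, then*
$$F\big(Y+y-E[Y]\big)\le\liminf_kF(Y^k).$$

*Proof.* Both the hypotheses and the conclusion depend only on the joint law of $(Y,Y^1,Y^2,\dots)$. An atomless space supports random elements with any prescribed law on a Polish space. We may therefore assume that there is a copy $Y'$ of $Y$ which is independent of this sequence.

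Let $G_k=\{|Y^k-Y|\le1\}$. By dominated convergence, $Y^k1_{G_k}\to Y$ in $L^1_N$. Hence
$$E[Y^k1_{G_k^c}]\to s:=y-E[Y].$$

Fix a Borel map $h:\mathbb R^N\to\{1,\dots,r\}$ and put $\xi=h(Y)$. Define $\xi_k=h(Y)$ on $G_k$ and $\xi_k=h(Y')$ on $G_k^c$. Then $\mathbb P(\xi_k\ne\xi)\to0$. Almost surely, $\xi_k$ takes only values $i$ for which $p_i=\mathbb P(\xi=i)$ is positive. For such $i$, independence gives
$$E[Y^k1_{\{\xi_k=i\}}]=E[Y^k1_{G_k}1_{\{\xi=i\}}]+p_iE[Y^k1_{G_k^c}]\longrightarrow E[Y1_{\{\xi=i\}}]+p_is.$$
It follows that $E[Y^k\mid\xi_k]\to E[Y\mid\xi]+s$ in $L^1_N$. By lower semi-continuity and lemma A.1,
$$F(E[Y\mid\xi]+s)\le\liminf_kF(E[Y^k\mid\xi_k])\le\liminf_kF(Y^k).$$

Finally, let $h$ run through a refining sequence of finite partitions generating the Borel sets. Then $E[Y\mid\xi]\to Y$ in $L^1_N$, and lower semi-continuity gives the claim. $\square$

## 5 Lipschitz Concave Order Improvement

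For $A=(1,\dots,1)$, the next proposition is the comonotone improvement theorem [6, 13, 16].

**Proposition 5.1.** *For every allocation $Y\in L^1_N$ of $X\in L^1_m$ there is a contract $f$ such that $f_j(X)\succeq_cY_j$ for $j=1,\dots,N$.*

Step 1 below is a deterministic argument of a kind familiar from monotropic programming, see [2, 8, 20]. The idea in step 2 of selecting an improvement by strictly convex minimisation, and supporting it by convex cost functions, is taken from [4]. The passage to the limit in step 3 follows [6].

*Proof.* **Step 1: separable minimisation yields contracts.** Let $\psi_1,\dots,\psi_N:\mathbb R\to\mathbb R$ be strictly convex with superlinear growth. Let $f(x)$ be the unique minimiser of $\sum_j\psi_j(y_j)$ on $\{Ay=x\}$. A solution $y$ of $Ay=x$ equals $f(x)$ if and only if
$$\text{there is }z\in(\ker A)^\perp\text{ with }z_j\in\partial\psi_j(y_j)\text{ for all }j.\tag{5.8}$$

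We claim that $f$ is a contract. Let $\Delta=f(x)-f(x')$, and let $z,z'$ be corresponding vectors from (5.8). Strict convexity gives $(z_j-z'_j)\Delta_j>0$ whenever $\Delta_j\ne0$. The vector $\Delta$ belongs to the polyhedron
$$Q=\{y\mid Ay=x-x',\ \ y_j\Delta_j\ge0\text{ for all }j,\ \ y_j=0\text{ if }\Delta_j=0\}.$$
A non-zero recession direction $v$ of $Q$ would lie in $\ker A$ and satisfy $v\cdot(z-z')>0$, which is impossible. So $Q$ is bounded, and $\Delta$ is a convex combination of its vertices.

If $y$ is a vertex, then the columns of $A$ indexed by the support of $y$ are linearly independent. Otherwise $y$ could be perturbed in two opposite directions within $Q$. Extending the support to a basis $B$, we obtain $y=S_B(x-x')$. This proves (2.5).

**Step 2: simple $Y$.** Let $Y$ be constant on the cells of a partition $\Omega_1,\dots,\Omega_r$, with probabilities $p_s>0$. Consider the allocations $Y'$ of $X$ which are constant on these cells and satisfy $Y'_j\succeq_cY_j$ for all $j$. They form a non-empty closed subset of $(\mathbb R^N)^r$, which is bounded because $E|Y'|^2\le E|Y|^2$. Let $Y^*$ minimise $E|Y'|^2$ over this set, and let $y^s$ be its value on $\Omega_s$.

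Denote the unit vectors of $(\mathbb R^N)^r$ by $e^s_j$, and put
$$C=\operatorname{conv}\{e^s_j-e^t_j\mid y^s_j>y^t_j\}.$$
For $\delta\in(\mathbb R^N)^r$ and $\eta>0$, let $Y^{\delta}$ take the value $y^s-\eta\delta^s/p_s$ on $\Omega_s$. Fix $\eta$ so small that $\eta/p_s+\eta/p_t\le y^s_j-y^t_j$ whenever $y^s_j>y^t_j$.

If $\delta$ is one of the generators of $C$, then $Y^\delta$ arises by moving two values of one coordinate towards each other, preserving the mean. Hence
$$Y^\delta_j\succeq_cY^*_j\ \text{ for all }j\qquad\text{and}\qquad E|Y^\delta|^2<E|Y^*|^2.$$
Both properties pass to convex combinations, so they hold for all $\delta\in C$. If $\delta\in(\ker A)^r$, then $Y^\delta$ is an allocation of $X$. The minimality of $Y^*$ therefore implies $C\cap(\ker A)^r=\emptyset$.

Separating the compact convex set $C$ strictly from this subspace, we obtain $z^1,\dots,z^r\in(\ker A)^\perp$ such that
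$$y^s_j>y^t_j\quad\Longrightarrow\quad z^s_j>z^t_j.$$
If $C$ is empty, we take $z^s=0$.

Fix $j$. As $a$ runs through the values of $Y^*_j$, the intervals $I_a=\operatorname{conv}\{z^s_j\mid y^s_j=a\}$ are disjoint and ordered like the values $a$. So there is a strictly increasing function $u_j:\mathbb R\to\mathbb R$ with $u_j(\pm\infty)=\pm\infty$ and $[u_j(a-),u_j(a+)]=I_a$ for all these $a$. A primitive $\psi_j$ of $u_j$ is strictly convex and superlinear, and $z^s_j\in\partial\psi_j(y^s_j)$ for all $s$.

Let $f$ be the contract which step 1 associates with these functions. By (5.8), $y^s=f(Ay^s)$ for all $s$. Thus $Y^*=f(X)$.

**Step 3: general $Y$.** Let $\mathcal G_k$ be increasing finite $\sigma$-algebras generating $\sigma(Y)$. Put $Y^k=E[Y\mid\mathcal G_k]$ and $X^k=AY^k$, so that $X^k\to X$ in $L^1_m$. Step 2 and Jensen's inequality give contracts $f^k$ with
$$f^k_j(X^k)\succeq_cY^k_j\succeq_cY_j\quad\text{for all }j.$$
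In particular $E[f^k(X^k)]=E[Y]$. By lemma B.1, a subsequence of $f^k(X^k)$ converges in $L^1_N$ to $f(X)$, for some contract $f$. The relations (2.4) are preserved in this limit. $\square$

## 6 Proofs of Theorems 2.3, 2.6 and 2.8

*Proof of theorem 2.3.* We verify property (P) of lemma 3.3 for the set of all Borel maps. Put $c=\limsup_kF(Y^k)$. By proposition 4.1 we may assume that $(Y^k)$ is bounded in $L^1_N$. Passing to a subsequence, we may also assume that $E[Y^k]\to y$.

The theorem of Komlós [12] states that a bounded sequence in $L^1$ has a subsequence all of whose further subsequences have Cesàro means converging a.s. to one integrable limit. Applying it to each coordinate, we may assume that
$$\bar Y^k=\tfrac1k(Y^1+\dots+Y^k)\to Y\in L^1_N\quad\text{a.s.}$$
We have $E[\bar Y^k]\to y$ and, by convexity, $\limsup_kF(\bar Y^k)\le c$. Moreover $A\bar Y^k\to X$ in $L^1_m$, so that $AY=X$ and $Ay=E[X]$.

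Therefore $Y^*=Y+y-E[Y]$ is an allocation of $X$, and $F(Y^*)\le c$ by proposition 4.2. Finally, $f(X)=E[Y^*\mid X]$ is again an allocation of $X$, and $F(f(X))\le c$ by (3.6). $\square$

*Proof of theorem 2.6.* We verify (P) for the set of contracts. Put $X^k=AY^k$. Proposition 5.1 gives contracts $f^k$ with $f^k_j(X^k)\succeq_cY^k_j$ for all $j$. Since contracts are Lipschitz continuous, $f^k(X^k)\in L^p_N$. Furthermore $F(f^k(X^k))\le F(Y^k)$, and the means $E[f^k(X^k)]=E[Y^k]$ are bounded.

By lemma B.1, a subsequence of $f^k(X^k)$ converges in $L^p_N$ to $f(X)$, for some contract $f$. Lower semi-continuity yields $F(f(X))\le\limsup_kF(Y^k)$. $\square$

*Proof of theorem 2.8 (i).* Let $v\in\ker A$ violate (2.3). Since $\varphi(\cdot+v)\le\varphi$, every affine minorant of $\varphi$ has non-positive slope along $v$. These slopes cannot all vanish, because $\varphi$ is the supremum of its affine minorants and is not invariant under $v$. Fix an affine minorant $\ell'$ with negative slope along $v$.

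Choose $x$ in the relative interior of $A(\operatorname{dom}\varphi)$. If $\varphi$ has no minimiser on $\{Ay=x\}$, take $F(Y)=\varphi(E[Y])$ and $X=x$.

Otherwise, let $y_0$ be a minimiser. The convex function $x'\mapsto\inf_{Ay=x'}\varphi(y)$ is finite at $x$, a relative interior point of its domain. It is therefore proper and subdifferentiable at $x$, see [19, theorems 7.2 and 23.4]. So $\varphi$ has an affine minorant of the form $\ell(y)=\varphi(y_0)+\lambda\cdot(Ay-x)$.

With $\sigma(Y)=\sum_jE|Y_j-E[Y_j]|$, define
$$F(Y)=\max\Big\{\varphi(E[Y]),\ \tfrac12(\ell+\ell')(E[Y])+\tfrac12\sqrt{\big((\ell-\ell')(E[Y])\big)^2+\sigma(Y)^2}\Big\}.$$
This function is l.s.c., convex and coordinatewise risk averse. On constants it equals $\max\{\varphi,\ell,\ell'\}=\varphi$.

Take a bounded centred $W$ with $AW\ne0$, and let $X=x+AW$. Every allocation $Y$ of $X$ has $\sigma(Y)>0$, and thus $F(Y)>\ell(E[Y])=\varphi(y_0)$. On the other hand, $\varphi(y_0+kv)\le\varphi(y_0)$ and $\ell'(y_0+kv)\to-\infty$, whence $F(y_0+kv+W)\to\varphi(y_0)$. So the infimum is not attained. $\square$

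For part (ii) we use the following construction. Let $T\in L^1$ with $T\ge1$, and let $\mu=(E[T],E[1/T])$. Consider the closed convex set $H=\{(a,b)\in\mathbb R^2\mid a>0,\ ab\ge1\}$, and put
$$D(V)=E\big[\operatorname{dist}(V-E[V]+\mu,\,H)\big],\qquad V\in L^1_2.\tag{6.9}$$
The function $D$ is non-negative, convex, law-invariant and unaffected by adding constants. It satisfies $|D(V)-D(V')|\le2E|V-V'|$. For $\alpha\in L^1$ we have
$$D(\alpha,1/T)=0\iff\alpha-E[\alpha]+E[T]\ge T\iff\alpha-T\text{ is constant}.\tag{6.10}$$
The second equivalence holds because both sides of the inequality have the same mean.

*Proof of theorem 2.8 (ii).* If $p=1$ or all $d_i=1$, exactness follows from theorem 2.3 or 2.6. Now let $p>1$ and, say, $d_1\ge2$. For subspaces $U_i\subset\mathbb R^{d_i}$, $i\ge2$, put
$$K=\{y\in\mathbb R^{d_1}\mid A_1y\in A_2U_2+\dots+A_nU_n\}.$$
By non-degeneracy, $K\ne\mathbb R^{d_1}$ if all $U_i=\{0\}$, and $K\ne\{0\}$ if all $U_i=\mathbb R^{d_i}$. Enlarging one $U_i$ by one dimension raises $\dim K$ by at most one. As $d_1\ge2$, we can choose the $U_i$ so that $\{0\}\ne K\ne\mathbb R^{d_1}$. Fix $e\in K\setminus\{0\}$ and $e'\notin K$, and choose $u_i\in U_i$ with $A_1e+\sum_{i\ge2}A_iu_i=0$.

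Take $T\in L^1\setminus L^p$ in (6.9). Let $\rho_1(V)=D(\alpha,\beta)$ if $V-E[V]=\alpha e+\beta e'$ for some $\alpha,\beta\in L^p$, and $\rho_1(V)=\infty$ otherwise. For $i\ge2$, let $\rho_i(V)=0$ if $V-E[V]\in U_i$ a.s., and $\rho_i(V)=\infty$ otherwise. These functions are proper, l.s.c., law-invariant and convex. Their sum $F$ is constant on $\mathbb R^N$, so it satisfies the cash condition.

Let $\beta_0=1/T-E[1/T]$ and $X=\beta_0A_1e'$. For every centred $\alpha\in L^p$, the vector
$$(\alpha e+\beta_0e',\ \alpha u_2,\ \dots,\ \alpha u_n)$$
is an allocation of $X$ with value $D(\alpha,1/T)$. Letting $\alpha\to T-E[T]$ in $L^1$ shows that $AF(X)=0$.

Suppose that an allocation $Y$ has $F(Y)=0$, and write $Y_1-E[Y_1]=\alpha e+\beta e'$. Subtracting means in $AY=X$ gives $\alpha e+(\beta-\beta_0)e'\in K$, so $\beta=\beta_0$. By (6.10), $\alpha-T$ is constant. This contradicts $T\notin L^p$. $\square$

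## 7 Examples

**Example 7.1. Optimal allocations of bounded risks may be merely integrable.** Let $T\ge1$ be any integrable random variable, and let $D$ be given by (6.9). For $V=(V_1,V_2)\in L^1_2$ define
$$\rho_1(V)=-E[V_1+V_2]+\tfrac12D(V),\qquad\rho_2(V)=-E[V_1+V_2]+\tfrac12E|V_2-E[V_2]|.$$
Both functions are finite, Lipschitz continuous, convex, law-invariant and cash-invariant. They are also monotone. Indeed, adding $W\ge0$ lowers the first term by $E[W_1+W_2]$ and raises the second by at most $E|W|\le E[W_1+W_2]$.

Let $X=(0,1/T)$. By (6.10), $\rho_1\square\rho_2(X)=-E[1/T]$, and up to rebalancing the cash the only optimal allocation is
$$Y_1=(T,1/T),\qquad Y_2=(-T,0).$$
By continuity, the infimum over allocations in $L^p$ has the same value. It is attained only if $T\in L^p$. Thus corollary 2.4 fails on $L^p_2$ for every $p>1$. It fails on $L^p_d$ for $d>2$ as well, as one sees by evaluating the additional coordinates with $-E$. ∥

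**Example 7.2. Costly transfers on a network.** Let $n$ agents with endowments $X=(X_1,\dots,X_n)\in L^p_n$ be the vertices of a finite directed graph. A transfer $R_e\in L^p$ of either sign can be made along each edge $e$. The final positions $P_i$ are determined by
$$P_i+\sum_{e\text{ leaves }i}R_e-\sum_{e\text{ enters }i}R_e=X_i.$$
We minimise $\sum_i\rho_i(P_i)+\sum_e\gamma_e(R_e)$. All functions are proper, l.s.c., law-invariant and convex, the $\rho_i$ are cash-invariant, and $\gamma_e\ge0=\gamma_e(0)$. On constants, each $\gamma_e$ is assumed either to vanish or to tend to $\infty$ in both directions. This includes variance loadings, proportional costs and two-sided capacity limits.

To check the cash condition, let $v=(w,r)\in\ker A$ satisfy the premise of (2.3). Since $\sum_iw_i=0$, we get $\sum_e\gamma_e(kr_e)\le0$ for all $k\in\mathbb N$. So $r_e=0$ on all edges of the second kind, and the conclusion of (2.3) follows.

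Add a root to the graph, and regard $P_i$ as a flow from $i$ to the root. The bases of $A$ are the spanning trees of the enlarged graph. The $k$-th column of $S_B$ is the unit flow from $k$ to the root along the tree $B$. Its $P$-part is a standard unit vector, and its $R$-part has entries in $\{0,\pm1\}$.

By theorem 2.6 there is thus an optimum $P=g(X)$, $R=h(X)$ in which *every final position is an increasing function of every endowment*, and
$$\sum_i|g_i(x)-g_i(x')|\le\sum_i|x_i-x'_i|,\qquad|h_e(x)-h_e(x')|\le\sum_i|x_i-x'_i|.$$
These bounds depend neither on the graph nor on the costs. ∥

**Example 7.3. Capital charges on subgroups.** Let $X\in L^p$ and $\rho_1,\dots,\rho_n$ be as in theorem 2.5 of [6]. Let $\mathcal S$ be a family of subsets of $\{1,\dots,n\}$, each with at least two elements. We minimise
$$\sum_i\rho_i(Y_i)+\sum_{I\in\mathcal S}\gamma_I(Y_I)\quad\text{subject to}\quad\sum_iY_i=X,\qquad Y_I-\sum_{i\in I}Y_i=0\quad(I\in\mathcal S).$$
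Here the $\gamma_I$ are proper, l.s.c., law-invariant, convex and unaffected by adding constants. By theorem 2.6 (a), some Lipschitz function of $X$ is optimal. We claim that *a comonotone optimum exists for all such data if and only if any two sets in $\mathcal S$ are nested or disjoint.*

Assume this property of $\mathcal S$. Together with the singletons and the full set, $\mathcal S$ forms a tree under inclusion. Let $y=S_B(1,0,\dots,0)$, and write $y_I=\sum_{i\in I}y_i$ for every node $I$. By (2.5) it suffices to show that all $y_i\ge0$.

Suppose that $y_i<0$. Ascend from $\{i\}$ to the first node with non-negative value. It exists because the full set has value $1$. This node has a negative child, and hence also a positive one. Descend through positive children to a singleton $\{j\}$. The nodes containing exactly one of $i$ and $j$ are those on the two paths below the turning point, and all have non-zero value. So a unit transfer from $i$ to $j$ defines a non-zero vector in $\ker A$ supported in $B$, which is impossible.

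Conversely, let $I,J\in\mathcal S$ with $i\in I\setminus J$, $j\in I\cap J$ and $k\in J\setminus I$. Put $\sigma(V)=E|V-E[V]|$. Take $\rho_l=-E$ for $l\in\{i,j,k\}$ and $\rho_l=-E+\sigma$ otherwise. Take $\gamma_I=\gamma_J=\sigma$, and let all other charges vanish. Up to constants, every optimum has $Y_i=Y_k=X$ and $Y_j=-X$. It is not comonotone unless $X$ is constant. ∥

## A Law-Invariant Convex Functions of Random Vectors

The following fact is well known, see [6, (B.14)] for the scalar case. We include a proof for vectors.

**Lemma A.1.** *Let $F:L^1_N\to(-\infty,\infty]$ be l.s.c., law-invariant and convex. Then $F(E[Y\mid\xi])\le F(Y)$ for all $Y\in L^1_N$ and all random vectors $\xi$.*

*Proof.* First let $\xi$ take finitely many values, each with positive probability. Each event $\{\xi=i\}$ is atomless under the conditional probability. So it carries an i.i.d. sequence whose terms have the conditional law of $Y$ given $\xi=i$.

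Pasting these sequences together gives vectors $Y^1,Y^2,\dots$, each with the law of $Y$. By the law of large numbers, their Cesàro means converge to $E[Y\mid\xi]$ in $L^1_N$. Convexity, law-invariance and lower semi-continuity yield the claim.

The general case follows by martingale convergence along finite $\sigma$-algebras generating $\sigma(\xi)$, and lower semi-continuity. $\square$

## B Compactness of Contracts

**Lemma B.1.** *Let $X^k\to X$ in $L^p_m$, and let $f^k$ be contracts such that $(E[f^k(X^k)])$ is bounded. Then there is a contract $f$ such that $f^k(X^k)\to f(X)$ in $L^p_N$ along a subsequence.*

*Proof.* The $f^k$ are $\kappa$-Lipschitz, and $|f^k(0)|\le|E[f^k(X^k)]|+\kappa E|X^k|$ is bounded. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a map $f$, which again satisfies (2.5). Along this subsequence,
$$\|f^k(X^k)-f(X)\|_p\le\kappa\|X^k-X\|_p+\|f^k(X)-f(X)\|_p.$$
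For $p=\infty$, the last term tends to zero by locally uniform convergence. For $p<\infty$, it does so by dominated convergence, since $|f^k(X)|\le\sup_l|f^l(0)|+\kappa|X|$. $\square$
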